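# The Best Forcing Exponent for Direct Search with Step Expansions on Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Directional direct search accepts a trial point when the objective function decreases by more than $\rho(\alpha)$, where $\alpha$ is the step size. Among the forcing functions $\rho(t)=c\,t^p$, the known worst case complexity bound is smallest for $p=2$. In this paper we ask whether $p=2$ is best for the method or only for the bound.

We fix the dimension $n\ge2$ and consider objective functions with $r\ge2$ bounded Lipschitz derivatives and a bounded initial level set. The step size is increased after every success, and the worst case is taken over all admissible polling sets and search steps. In this setting we find, for every $p>1$, the exact power of $1/\epsilon$ in the number of iterations needed to reach a gradient of norm $\epsilon$. The quadratic forcing function gives the best power if and only if $r\le n-2$. For $r\ge n-1$ the best choice is $p=1+(1+\sqrt{1+4r^2})/(2r)$, and no other forcing function, whether a power or not, gives a smaller exponent.

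**Keywords:** derivative-free optimization, direct search, worst case complexity, forcing function, near-critical values

## 1 Introduction

Direct-search methods of directional type [4, 9] minimize $f:\mathbb R^n\to\mathbb R$ by comparing its value at the current iterate with its values at finitely many trial points. A forcing function $\rho$ prescribes how much decrease a trial point must deliver. Vicente [14] proved that, with $\rho(t)=c\,t^p$ and a Lipschitz continuous gradient, an iterate with $\|\nabla f\|\le\epsilon$ appears within $\mathcal O(\epsilon^{-E_0(p)})$ iterations, where

$$E_0(p)=\frac{p}{\min(p-1,1)}=\max\Big\{\frac1{p-1}+1,\ (p-1)+1\Big\}.\tag{1}$$

He observed that this exponent is smallest at $p=2$, and quadratic forcing has been the usual choice in later complexity studies [5, 6, 7, 10]. Minimizing an upper bound, however, need not identify the best method. We determine the true exponent on the following problem class.

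| | |
|---|---|
| Model: | Unconstrained minimization in a fixed dimension $n\ge2$ |
| | $f$ has $r\ge 2$ bounded, Lipschitz continuous derivatives |
| | The initial level set is bounded |
| Method: | Direct search that enlarges the step after each success |
| $\epsilon$-solution: | An iterate with $\Vert\nabla f(x_k)\Vert\le\epsilon$ |

The exponent turns out to be $E(p)=\max\{E_1(p),E_2(p)\}$, where

$$E_1(p)=\frac1{p-1}+\min\Big\{1,\frac{n-1}r\Big\},\qquad E_2(p)=p-1+\min\Big\{1,\frac{n-2}r\Big\}.\tag{2}$$

For $r\le n-2$ this is (1). For $r\ge n-1$ the two terms of (1) improve by different amounts, and the minimizer moves from $2$ to

$$p_*=1+\frac{1+\sqrt{1+4r^2}}{2r}.\tag{3}$$

For example, with a Lipschitz Hessian in $\mathbb R^3$, the exponent is $2$ for $p=2$ and about $1.78$ for $p_*\approx2.28$.

The asymmetry comes from the two ways in which a poll can fail. The forcing function may demand too much decrease. This can happen throughout a region, and it accounts for $E_1$. Alternatively, curvature may hide the descent. A small gradient and a large curvature can coexist only near a hypersurface, so one dimension is lost in $E_2$.

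The exponent $E_1$ is attained by plain coordinate search whenever $p<r+1$. The exponent $E_2$ is attained for $p>2$ by polling along unfavorably chosen orthonormal bases. All results concern the power of $\epsilon$ for fixed $n$ and $r$. The constants may grow rapidly with both.

Section 2 describes the algorithm and the problem class. Section 3 proves the upper bound. Section 4 proves the lower bounds and identifies the best forcing function, and Section 5 collects some remarks. Norms are Euclidean unless indicated. We write $X\lesssim Y$ or $X=\mathcal O(Y)$ if $X\le CY$, where $C$ depends only on the constants defining the algorithm and the problem class. Throughout, $q=p-1$.

## 2 Direct-search framework and problem class

A forcing function is a continuous nondecreasing map $\rho:(0,\infty)\to(0,\infty)$ with $\rho(t)=o(t)$ as $t\downarrow0$. The algorithm below is that of [14], except that expansion after a success is mandatory and polling may be complete.

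**Algorithm 2.1 (Direct search with expansions)**

**Initialization.** Choose $x_0$, $\alpha_0>0$, and $0<\beta_1\le\beta_2<1<\gamma_1\le\gamma_2$.

**For** $k=0,1,2,\dots$, call $x$ acceptable if $f(x)<f(x_k)-\rho(\alpha_k)$, and do the following.

1. **Search step (optional).** Test finitely many points. If one is acceptable, take it as $x_{k+1}$ and go to step 3.
2. **Poll step.** Choose a finite positive spanning set $D_k$. If some of the points $x_k+\alpha_kd$, $d\in D_k$, are acceptable, take any one of them as $x_{k+1}$. Otherwise set $x_{k+1}=x_k$.
3. **Step size update.** If a point was accepted, the iteration is *successful* and $\alpha_{k+1}\in[\gamma_1\alpha_k,\gamma_2\alpha_k]$. Otherwise it is *unsuccessful* and $\alpha_{k+1}\in[\beta_1\alpha_k,\beta_2\alpha_k]$.

**Assumption 2.1** *For every $k$ and every $v\in\mathbb R^n$ there is $d\in D_k$ with $v^\top d\ge\kappa\|v\|\|d\|$. Moreover, $d_{min}\le\|d\|\le d_{max}$ for all $d\in D_k$.*

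We take $0<\kappa\le1/\sqrt n$ and $0<d_{min}\le1\le d_{max}$, so that $[Q\ {-Q}]$ is admissible for every orthogonal matrix $Q$. *Coordinate search* means $D_k=[I\ {-I}]$ with no search step.

Fix integers $n,r\ge2$. Let $\|f\|_r$ be the least number that is both a bound and a Lipschitz constant, on the whole space, for every partial derivative $\partial^\sigma f$ with $0\le|\sigma|\le r$.

**Assumption 2.2** *One has $\|f\|_r\le M$, and $\{x:f(x)\le f(x_0)\}$ lies in the ball $B(0,R)$.*

The global bounds are only a normalization. Suppose that $f\in C^{r+1}$ and that $\{f\le f(x_0)+1\}$ is bounded. Then a smooth monotone truncation of the values above $f(x_0)+1/2$ enforces the assumption without changing any run.

We denote by $K_\rho(\epsilon)$ the supremum of $\min\{k:\|\nabla f(x_k)\|\le\epsilon\}$ over all problems and all runs satisfying Assumptions 2.1 and 2.2. If the number of evaluations per iteration is bounded, the evaluation complexity has the same order.

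## 3 Worst case complexity

The analysis in [14] bounds the successful iterations first and deduces a bound on the unsuccessful ones. We proceed in the opposite order. Unsuccessful iterations take place at near-critical points, and a smooth function has few near-critical values.

We use the following theorem of Yomdin ([16]; see [18, Chapter 1]). *If $P$ is a polynomial of degree at most $r$ on $\mathbb R^n$, $B$ is a ball of radius $h$, and $t>0$, then $\{P(x):x\in B,\ \|\nabla P(x)\|\le t\}$ is covered by $N(n,r)$ intervals of length $th$.*

**Lemma 3.1** *Let $\|f\|_r\le M$ and let $B$ be a ball of radius $h$. Then $\{f(x):x\in B,\ \|\nabla f(x)\|\le2h^r\}$ is covered by $\mathcal O(1)$ intervals of length $h^{r+1}$.*

**Proof.** Let $P$ be the Taylor polynomial of degree $r$ at the center of $B$. On $B$ one has $|f-P|\lesssim h^{r+1}$ and $\|\nabla f-\nabla P\|\lesssim h^r$. Apply Yomdin's theorem to $P$. ■

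The next lemma accounts for the lost dimension. Put $\mu_i(z)=\max_{|\sigma|=i}|\partial^\sigma f(z)|$ for $1\le i\le r$, and $\mu_{r+1}=M$.

**Lemma 3.2** *Let $\|f\|_r\le M$, $0<h\le1$, and $0<\lambda\le M$. The set*

$$Z(h,\lambda)=\{z:\ \|z\|\le R+2d_{max},\ \|\nabla f(z)\|\le3h^r,\ \mu_2(z)\ge\lambda\}$$

*is covered by $\mathcal O(h^{1-n}\lambda^{-1/(r-1)})$ balls of radius $h$.*

**Proof.** Let $w=\lambda^{1/(r-1)}\lesssim1$. Since $\mathcal O(h^{-n})$ balls always suffice, we may assume that $w/h$ exceeds a large constant.

Fix $z\in Z(h,\lambda)$, put $A=4e^n$, and let $m$ maximize $\mu_i(z)h^iA^{i^2}$ over $1\le i\le r+1$. The terms $i=1$ and $i=r+1$ are $\mathcal O(h^{r+1})$, while the term $i=2$ is at least $w^{r-1}h^2$. Hence $2\le m\le r$. Set $\ell=A^{2m}h$ and $s=r+1-m$, and omit the argument $z$. Maximality gives

$$\mu_{m+i}\,\ell^i\le A^{-i^2}\mu_m\quad(-1\le i\le s),\qquad\quad \mu_m\gtrsim\lambda h^{2-m}\ge w^{s}.$$

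By Taylor's theorem, on the cube $z+[-\ell,\ell]^n$ every partial derivative of order $m$ differs from its value at $z$ by at most

$$\sum_{i=1}^s\mu_{m+i}\frac{(n\ell)^i}{i!}\le\frac{e^n}{A}\mu_m=\frac{\mu_m}4 .$$

Choose $G=\partial^\sigma f$ with $|\sigma|=m-1$, and $j$, such that $|\partial_jG(z)|=\mu_m$. Then $|G(z)|\le\mu_{m-1}\le\mu_m\ell/4$. On the cube, all first partial derivatives of $G$ are at most $5\mu_m/4$ in absolute value, and $|\partial_jG|\ge3\mu_m/4$.

If $v_j=0$ and $\|v\|_\infty\le\ell/(5n)$, it follows that $|G(z+v)|\le\mu_m\ell/2$. The line $z+v+\mathbb Re_j$ therefore contains a zero of $G$ inside the cube. At this zero $|\partial_jG|\ge c_0w^s$, for a constant $c_0>0$. Call zeros satisfying this inequality *steep*.

The restriction $u$ of $G$ to a line parallel to $e_j$ has an $M$-Lipschitz derivative of order $s$. If $u$ has $s+1$ zeros in an interval of length $T$, then each of $u',\dots,u^{(s)}$ vanishes somewhere in it by Rolle's theorem. Hence $|u'|\le MT^s$ on the interval. An interval of length $(c_0/2M)^{1/s}w$ thus contains at most $s$ steep zeros. So each line has $\mathcal O(1/w)$ steep zeros in the bounded region that contains all the cubes.

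Take a maximal subset of $Z(h,\lambda)$ with pairwise $\ell_\infty$ distances greater than $2A^{2r}h$. The cubes of its points are disjoint. Suppose that $N$ of these points share the pair $(\sigma,j)$. Each supplies a steep zero to a family of lines whose cross-section has measure $\gtrsim h^{n-1}$, and each line belongs to $\mathcal O(1/w)$ families. Thus $Nh^{n-1}\lesssim1/w$. There are $\mathcal O(1)$ pairs $(\sigma,j)$, and every point of $Z(h,\lambda)$ is within $\mathcal O(h)$ of the maximal subset. ■

We can now count unsuccessful iterations. Let $\delta_k=\max\{\|\nabla f(x_k)\|,\alpha_k^{q}\}$.

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold, and let $\rho(t)=c\,t^p$ with $p>1$ and $c>0$. For $\epsilon\in(0,1)$, Algorithm 2.1 has $\mathcal O(\epsilon^{-E(p)})$ unsuccessful iterations with $\delta_k>\epsilon$.*

**Proof.** A success requires $c\,\alpha_k^p<2M$. Hence

$$\alpha_k\le\bar\alpha:=\max\{\alpha_0,\gamma_2(2M/c)^{1/p}\}$$

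and $\delta_k\lesssim1$ for all $k$. Let $a$ and $\delta$ range over the integer powers of $2$, with $\delta>\epsilon/2$. Let $U_a$ be the set of unsuccessful $k$ with $a<\alpha_k\le2a$, and let $U_{a,\delta}$ be its subset on which $\delta<\delta_k\le2\delta$.

A string of consecutive unsuccessful iterations contains $\mathcal O(1)$ elements of $U_a$. If $k<l$ in $U_a$ are separated by a success, the last success before $l$ has step size at least $a/\gamma_2$, so $f(x_k)-f(x_l)\ge c(a/\gamma_2)^p$. Consequently, for every interval $J$,

$$|\{k\in U_a:f(x_k)\in J\}|\lesssim1+|J|\,a^{-p}.\tag{4}$$

Let $c_1=2^{-q}\min\{1,\kappa d_{min}/(2c)\}$. A nonempty class $U_{a,\delta}$ is of the *first kind* if $a^q\ge c_1\delta$, and of the *second kind* otherwise.

Let $k$ belong to a class of the second kind. Then $\alpha_k^q<\delta$, so $\delta<\|\nabla f(x_k)\|\le2\delta$. Choose $d\in D_k$ with $\nabla f(x_k)^\top d\le-\kappa\delta\|d\|$. Since the poll failed,

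$$f(x_k+\alpha_kd)-f(x_k)\ge-c\,\alpha_k^p\ge-\tfrac12\alpha_k\kappa\delta\|d\|.$$

By the mean value theorem, the gradient differs from $\nabla f(x_k)$ by at least $\kappa\delta/2$ somewhere on the poll segment. Up to the first such point, its norm is at most $3\delta$. That part of the segment therefore contains a point $z_k$ with

$$\|z_k-x_k\|\le2a\,d_{max},\qquad\|\nabla f(z_k)\|\le3\delta,\qquad\mu_2(z_k)\ge\lambda:=\frac{\kappa\,\delta}{4n\,d_{max}\,a}.\tag{5}$$

Since $\mu_2\le M$, this implies $a\gtrsim\delta$.

Thus $a\gtrsim\min\{\delta,\delta^{1/q}\}$ for both kinds. Summing (4) with $J=[-M,M]$ over $a$ gives the bound $\mathcal O(\epsilon^{-E_0(p)})$, which settles the case $r\le n-2$. It also shows that the classes with $\delta>1$ contain $\mathcal O(1)$ iterations in total. Assume from now on that $r\ge n-1$ and $\delta\le1$, and put $h=\delta^{1/r}$.

If the iterates of $U_{a,\delta}$ are covered by $N$ balls of radius $h$, then Lemma 3.1 and (4) give

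$$|U_{a,\delta}|\lesssim N\,(1+h^{r+1}a^{-p}).$$

One can always take $N\lesssim h^{-n}$. For a class of the first kind this yields

$$|U_{a,\delta}|\lesssim\delta^{-n/r}+\delta^{-E_1(p)}.\tag{6}$$

For each $\delta$ there are $\mathcal O(1)$ such classes, because $c_1\delta\le a^q\le2\delta$.

For a class of the second kind one can also take $N\lesssim h^{1-n}(a/\delta)^{1/(r-1)}$. When $a\le h$, this follows from (5) and Lemma 3.2. When $a>h$, the expression is at least $h^{-n}$. Therefore

$$|U_{a,\delta}|\lesssim\delta^{-n/r}+\delta^{-E_2(p)}(\delta/a)^{p-1/(r-1)}.\tag{7}$$

We sum over $a$ and then over $\delta$. Since $p>1/(r-1)$ and $a\gtrsim\delta$ in (7), the last terms of (6) and (7) form geometric series with total $\mathcal O(\epsilon^{-E(p)})$. The first terms contribute $\mathcal O(\epsilon^{-n/r}\log^2(2/\epsilon))$. This is of lower order, because

$$E(p)-\frac{n-2}r=\max\Big\{q,\frac1q+\frac1r\Big\}>1\ge\frac2r.\qquad■$$

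Expansions enter only in the last step.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, an unsuccessful iteration with $\delta_k\le\epsilon$ occurs within $\mathcal O(\epsilon^{-E(p)})$ iterations. In particular, $K_\rho(\epsilon)=\mathcal O(\epsilon^{-E(p)})$.*

**Proof.** If the first $k$ iterations comprise $S$ successes and $U$ failures, then $\alpha_0\gamma_1^S\beta_1^U\le\alpha_k\le\bar\alpha$. Since $\gamma_1>1$, we get $k=S+U\lesssim1+U$. Now apply Theorem 3.1. ■

## 4 Sharpness and the best forcing function

Both lower bounds use a long winding track with slope of order $\epsilon$. It is a finite version of Whitney's function that is nonconstant on a connected set of critical points [15], arranged so that direct search follows it. We begin with the shape of the track.

**Lemma 4.1** *Let $m\ge1$ and let $N$ be large. There is a path $z_0=0,z_1,\dots,z_I$ in $\mathbb Z^m\cap[0,N]^m$, with unit coordinate steps, such that*

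$$|i-j|\lesssim\|z_i-z_j\|_\infty^{r+1}\quad\text{for all }i,j.\tag{8}$$

*Its length satisfies $I\gtrsim N^{\min(m,r+1)}$ if $m\ne r+1$, and $I\gtrsim(N/\log N)^m$ if $m=r+1$.*

**Proof.** List $\{0,\dots,2^J-1\}^m$ in Hilbert order [1], starting at the origin. Consecutive nodes are lattice neighbors. Every dyadic cube with $2^l$ nodes per side, called a *block of level $l$*, is listed without interruption. For $l\ge J$ the only block is the whole grid.

Stretch each axis so that the gap between $t-1$ and $t$ has width $w_l=\lceil2^{ml/(r+1)}\rceil$, where $2^l$ is the largest power of $2$ dividing $t$. We call $l$ the level of the gap. Join consecutive nodes by straight *links*. This gives a simple lattice path of length at least $2^{mJ}-1$ in a cube of side $\sum_{l<J}2^{J-1-l}w_l$. The side is of order $2^J$, $J2^J$, or $2^{mJ/(r+1)}$, according as $m$ is less than, equal to, or greater than $r+1$. The largest $J$ for which the side is at most $N$ gives the stated length.

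A block of level $l$ contains at most $2^{m(l-i)}$ links across gaps of level $i<l$. Hence the path has length $\mathcal O(2^{ml})$ inside it.

To prove (8), let $z,z'$ be lattice points of the path at $\ell_\infty$ distance $\Delta\ge1$. We may assume that they lie on different links. Let $l$ be least with $w_l>\Delta$, so that $2^{ml}\lesssim\Delta^{r+1}$. Two nodes within distance $\Delta$ belong to the same block of level $l$.

If the two links do not span the same gap of the same axis, slide $z$ along its link to the endpoint on the side of $z'$, and then do the same for $z'$. Each point moves by at most $\Delta$, and their distance does not increase. The length of the path between $z$ and $z'$ is thus at most $2\Delta+\mathcal O(2^{ml})$.

If the links span the same gap, their endpoints on either side of it share a block of level $l$. The two blocks coincide, since distinct blocks of one level are joined by at most one link. The length is again $\mathcal O(2^{ml})$. ■

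We use Whitney's extension theorem in the following form [11, Chapter VI, Theorem 4]. *Let $F\subset\mathbb R^m$ be closed. Let the functions $g_\sigma$, $|\sigma|\le r$, be bounded by $C$ on $F$ and satisfy*

$$\Big|g_\sigma(x)-\sum_{|\tau|\le r-|\sigma|}g_{\sigma+\tau}(y)\frac{(x-y)^\tau}{\tau!}\Big|\le C\|x-y\|^{r+1-|\sigma|}\quad(x,y\in F).\tag{9}$$

*Then there is $g$ on $\mathbb R^m$ with $\partial^\sigma g=g_\sigma$ on $F$ and $\|g\|_r\le C'(m,r)\,C$.*

Define $\Lambda_m(\epsilon)=\epsilon^{-\min\{1,(m-1)/r\}}$ if $m\ne r+1$, and $\Lambda_{r+1}(\epsilon)=\epsilon^{-1}(\log(1/\epsilon))^{-(r+1)}$.

**Lemma 4.2** *Let $m\ge1$, let $\epsilon$ be small, and put $h=(2\epsilon)^{1/r}$. There are a function $g:\mathbb R^m\to\mathbb R$ and a simple polygonal path $\Gamma:[0,\Lambda]\to\mathbb R^m$, parametrized by arc length, with axis-parallel edges of length $20h$, that have the following properties. All constants, including $C_1\ge1$, depend only on $m$, $r$, and $\alpha_0$.*

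*(a) $\|g\|_r\lesssim1$ and $g(\Gamma(0))=0$. The set $\{g\le0\}$ lies within distance $\mathcal O(1)$ of the origin. Moreover, $\Lambda\ge1$ and $\Lambda\gtrsim\Lambda_m(\epsilon)$.*

*(b) Within $\ell_\infty$ distance $3h$ of $\Gamma$, one has $\epsilon<\|\nabla g\|\le C_1\epsilon$ and $\|\nabla^2g\|\lesssim h^{r-1}$. On $B(\Gamma(0),\alpha_0)$ one has $\|\nabla g\|\le C_1\epsilon$. Along each edge, $(g\circ\Gamma)'\le-\epsilon$.*

*(c) Let $V$ be the set of points within $\ell_\infty$ distance $2h$ of $\Gamma$. Let $x\in V$, $g(x)>-\epsilon\Lambda/2$, and $\|s\|\le h$. If $s$ is parallel to an axis and $g(x+s)<g(x)$, then $x+s\in V$. The same holds if $s$ is a positive multiple of $-\nabla g(x)$.*

**Proof.** Take the path of Lemma 4.1 with $N=1/h$, and prolong it by $z_{-i}=-ie_1$ for $i>0$. Inequality (8) persists, because $\|z_j-z_{-i}\|_\infty\ge\max\{i,\|z_j\|_\infty\}$ for $j\ge0$. Put

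$$v_i=20z_i,\qquad u_i=z_{i+1}-z_i,\qquad I_0=\lceil(\alpha_0+1)/(20h)\rceil .$$

Let $\Pi$ be the polygon through $v_{-I_0},\dots,v_{I-1}$, and let $T_b$ be its closed $\ell_\infty$ neighborhood of radius $b$. We set $\Gamma=h\Pi$, whose length satisfies (a).

*An increasing function along the track.* Fix a smooth nonincreasing $\chi$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$, with $\chi(0)=1/2$. Let $\ell_i(x)=40i+u_i^\top(x-v_i)$. For $x\in T_4$ with $\|x-v_i\|_\infty\le12$, put

$$\xi=u_{i-1}^\top(x-v_i),\quad\eta=u_i^\top(x-v_i),\quad\omega=\chi(\xi)\chi(\eta-5),\quad\psi=\omega\,\ell_{i-1}+(1-\omega)\,\ell_i .$$

These regions cover $T_4$, and only consecutive ones overlap. On the overlap of regions $i$ and $i+1$, both formulas give $\ell_i$. So $\psi$ is well defined and smooth, its derivatives of orders $1,\dots,r+1$ are $\mathcal O(1)$, and $\psi=40i+\mathcal O(1)$ in region $i$. For $i\le-1$ the formulas involve only the first coordinate. We use them to extend $\psi$ to the half-space where that coordinate is at most $-10$.

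The vectors $u_{i-1}$ and $u_i$ are equal or orthogonal, and $\ell_i-\ell_{i-1}=20+\eta-\xi>0$ in region $i$. Since $\omega$ is nonincreasing in $\xi$ and in $\eta$,

$$\nabla\psi=a_-u_{i-1}+a_+u_i,\qquad a_-\ge\omega,\quad a_+\ge1-\omega.\tag{10}$$

Thus $\|\nabla\psi\|\ge1/\sqrt2$. Because $\chi(0)=1/2$, the slope of $\psi$ along $\Pi$ is at least $1/2$.

*Extension.* On $F_0=hT_3\cup B(\Gamma(0),\alpha_0)$, where the ball is closed, prescribe

$$g(x)=-h^{r+1}\big(\psi(x/h)-\psi(v_{-I_0})\big)$$

together with its derivatives. The set $F_0$ lies within distance $\mathcal O(1)$ of the origin. On $F_0$ we have $|\partial^\sigma g|\lesssim h^{r+1-|\sigma|}$ for $1\le|\sigma|\le r+1$, and $|g|\lesssim1$ by (8). Prescribe also $g\equiv1$ outside a ball that contains $F_0$ with a margin of $1$.

For $x,y\in F_0$ with $\|x-y\|\le h$, the segment $[x/h,y/h]$ lies in the domain of $\psi$, and (9) follows from Taylor's theorem. For $\|x-y\|>h$, the derivative bounds reduce (9) to $|g(x)-g(y)|\lesssim\|x-y\|^{r+1}$. There are three cases.

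- If both points lie in $hT_3$, the inequality follows from (8).
- If $x/h$ and $y/h$ both lie in the half-space, it follows from $\|\nabla\psi\|\lesssim1$.
- All other pairs with $g(x)\neq g(y)$ are at distance $\gtrsim1$, and $g$ is bounded.

Whitney's theorem now gives (a). Property (b) follows from the estimates on $\psi$ and from $h^r=2\epsilon$.

*Invariance.* We prove (c) in the coordinates of $\Pi$, where the step has length at most $1$. Choose $i$ with $\|x-v_i\|_\infty\le10$. Since $g(\Gamma(\Lambda))\le-\epsilon\Lambda$, the hypothesis on $g(x)$ excludes the last vertex. By (10), the step is a nonnegative combination of $u_{i-1}$ and $u_i$. If these are equal, it stays in $T_2$.

Otherwise, near $v_i$, the set $T_2$ is described by

$$\{\xi\le2,\ |\eta|\le2\}\cup\{|\xi|\le2,\ \eta\ge-2\}$$

and by bounds on the other coordinates, which the step does not change. We have $a_-=0$ when $\xi\ge1$, so the step can increase $\xi$ only from a point with $\xi<1$. We have $a_+=0$ when $\xi\le-1$ and $\eta\le4$, so it can increase $\eta$ only from a point with $\xi\ge-2$. The new point therefore lies in $T_2$. ■

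From now on, $M$ and $R$ are assumed to exceed constants that depend only on $n$, $r$, and $\alpha_0$. The first lower bound applies to forcing functions that demand too much.

**Theorem 4.1** *Let $1<p<r+1$ and $c>0$, and suppose that $\rho(t)\ge c\,t^p$ on $(0,\alpha_0]$. For every small $\epsilon$ there is a problem satisfying Assumption 2.2 on which every run of coordinate search needs $\gtrsim\Lambda_n(\epsilon)\,\epsilon^{-1/(p-1)}$ iterations to reach $\|\nabla f(x_k)\|\le\epsilon$.*

**Proof.** Take $f=g$ from Lemma 4.2 with $m=n$, and $x_0=\Gamma(0)$. Let $t=(C_1\epsilon/c)^{1/q}$. Since $q<r$, we have $\gamma_2t\le h\le\alpha_0$ for small $\epsilon$.

A poll segment on which $\|\nabla f\|\le C_1\epsilon$ can give a success only if $\alpha_k<t$. By (b), the method stays at $x_0$ until $\alpha_k<t$. From then on, (b) and (c) show by induction that $x_k\in V$ and $\alpha_k\le\gamma_2t$, as long as $f(x_k)>-\epsilon\Lambda/2$. These iterates have gradients of norm greater than $\epsilon$, and each iteration decreases $f$ by at most $C_1\epsilon t$. So there are at least $\Lambda/(2C_1t)$ of them. ■

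The second lower bound applies to forcing functions that demand too little. We place the track at the bottom of a parabolic valley. The iterates move forward while climbing the wall and backward while descending it, and gain very little each time.

**Theorem 4.2** *Let $p>2$ and $c>0$. There is a constant $C_2$ with the following property. For every small $\epsilon$ such that $\rho(C_2\epsilon)\le c\,(C_2\epsilon)^p$, there are a problem satisfying Assumption 2.2 and a run that needs $\gtrsim\Lambda_{n-1}(\epsilon)\,\epsilon^{-(p-1)}$ iterations to reach $\|\nabla f(x_k)\|\le\epsilon$. The run has no search step and uses $D_k=[Q_k\ {-Q_k}]$ with $Q_k$ orthogonal. Each of these polls has at most one acceptable point, so neither reordering nor complete polling helps.*

**Proof.** Take $g$ from Lemma 4.2 with $m=n-1$. Let $Y\ge\alpha_0+1$ be a constant with $Y^2>\sup|g|$. Let $\varphi$ be smooth, equal to $y^2$ for $|y|\le Y$, at least $Y^2$ elsewhere, and constant near infinity. Then

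$$f(x',y)=g(x')+\varphi(y),\qquad x_0=(\Gamma(0),0)$$

satisfy Assumption 2.2. Write $G=g\circ\Gamma$, so that $-C_1\epsilon\le G'\le-\epsilon$. Put

$$a=C_2\epsilon,\qquad b=3C_1\epsilon a,\qquad\theta=\sqrt{2b}/a=\sqrt{6C_1/C_2},\qquad\Delta=2c\,a^p .$$

Fix $C_2$ so large that $2\theta+C_1/C_2<\beta_1/(2n)$. For small $\epsilon$ we have $\gamma_2a\le h\le\alpha_0$. Since $p>2$, we also have $\Delta\le\epsilon\beta_1a/4$.

As long as $f(x_k)>-\epsilon\Lambda/2$, we maintain the following conditions:

- $x_k=(\Gamma(t),y)$ with $0\le y\le\theta a$;
- $\alpha_k\ge\beta_1a$;
- either $\alpha_k\le\gamma_2a$, or $x_k=x_0$ and $\alpha_k\le\alpha_0$.

They imply $\|\nabla f(x_k)\|>\epsilon$. They also imply $t+2a\le\Lambda$, because $\epsilon t\le-G(t)\le\epsilon\Lambda/2+2b$. Write $\alpha=\alpha_k$. Every unit vector $d$ with $d_n^2\ge1/(2n)$ satisfies

$$f(x_k+\alpha d)-f(x_k)\ge\alpha\Big(\frac{\alpha}{2n}-2\theta a-C_1\epsilon\Big)>0.\tag{11}$$

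If $\alpha\ge a$, let $Q_k$ be a fixed orthogonal matrix whose last row has all entries $1/\sqrt n$. By (11), the iteration is unsuccessful.

If $\alpha<a$, put $W(t')=y^2+G(t)-G(t')-\Delta$ and distinguish two cases.

- If $y^2\le b$, let $t'$ range over $[t+\alpha/2,\,t+2\alpha]$. Then $\epsilon\alpha/4\le W-y^2\le b$.
- If $y^2>b$, then $f(x_k)\le0$ gives $C_1\epsilon t>b$, that is, $t>3a$. Let $t'$ range over $[t-2\alpha,\,t-\alpha/2]$. Then $\epsilon\alpha/4\le y^2-W\le b$.

In both cases $0\le W\le2b$, and the point $x(t')=(\Gamma(t'),\sqrt{W(t')})$ has value $f(x_k)-\Delta$. When $|t'-t|=\alpha/2$, its distance from $x_k$ is at most $\alpha/2+\theta a<\alpha$. When $|t'-t|=2\alpha$, the distance is at least $\sqrt2\,\alpha$, because $\Gamma$ turns at most once in between. By continuity, $x(t')=x_k+\alpha d$ for some $t'$ and some unit vector $d$. This point is acceptable, since $\Delta>\rho(a)\ge\rho(\alpha)$.

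We have $|d_n|\le\theta a/\alpha<1/2$. Complete $d$ to an orthogonal matrix $Q_k$ whose other columns all have last entry $\sqrt{(1-d_n^2)/(n-1)}$. By (11), these columns and their negatives increase $f$. It remains to consider $-d$. We have

$$|d_n|=\frac{|W-y^2|}{\alpha(\sqrt W+y)}\ge\frac1{8\theta C_2}.$$

So, by (b), for small $\epsilon$,

$$f(x_k+\alpha d)+f(x_k-\alpha d)-2f(x_k)\ge\alpha^2\big(2d_n^2-\mathcal O(h^{r-1})\big)>0,$$

and $-d$ increases $f$ as well. Hence $x_{k+1}=x(t')$.

Both types of iteration preserve the three conditions and decrease $f$ by at most $\Delta$. The construction therefore lasts at least $\epsilon\Lambda/(2\Delta)\gtrsim\Lambda\,\epsilon^{1-p}$ iterations. ■

All the unsuccessful polls above use the same matrix. After a rotation of the variables, the same run is thus obtained with $D_k=[I\ {-I}]$ and a search step that tests at most one point.

We can now state the main result. Define

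$$\mathcal E(\rho)=\limsup_{\epsilon\downarrow0}\frac{\log K_\rho(\epsilon)}{\log(1/\epsilon)}.$$

**Corollary 4.1** *Consider Algorithm 2.1 under Assumptions 2.1 and 2.2, with $n,r\ge2$ and with $M$ and $R$ sufficiently large.*

*(i) If $\rho(t)=c\,t^p$ with $p>1$, then $K_\rho(\epsilon)=\Theta(\epsilon^{-E(p)})$ for $r\notin\{n-2,n-1\}$. For those two values of $r$, the upper and lower bounds differ by a factor $\mathcal O(\log^{r+1}(1/\epsilon))$. In all cases $\mathcal E(\rho)=E(p)$.*

*(ii) If $r\le n-2$, the minimum of $\mathcal E$ over all forcing functions is $2$. Among powers it is attained only at $p=2$.*

*(iii) If $r\ge n-1$, the minimum of $\mathcal E$ over all forcing functions is $p_*-1+(n-2)/r$, with $p_*$ given by (3). Among powers it is attained only at $p=p_*$. Every $p\in(2,2+1/r)$ gives a smaller exponent than $p=2$.*

**Proof.** The upper bound in (i) is Corollary 3.1. For the lower bound, if $p\le2$ then $E=E_1$ and Theorem 4.1 applies. If $p\ge3$ then $E=E_2$ and Theorem 4.2 applies. If $2<p<3$, both theorems apply.

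Now let $\rho$ be any forcing function and let $p\in(2,3)$. If $\rho(t)\le t^p$ along a sequence $t\downarrow0$, Theorem 4.2 gives $\mathcal E(\rho)\ge E_2(p)$. Otherwise $\rho(t)\ge c\,t^p$ on $(0,\alpha_0]$ for some $c>0$, and Theorem 4.1 gives $\mathcal E(\rho)\ge E_1(p)$. Hence

$$\mathcal E(\rho)\ge\min\{E_1(p),E_2(p)\}\quad\text{for all }p\in(2,3).\tag{12}$$

The function $E_1$ is strictly decreasing and $E_2$ is strictly increasing. If $r\le n-2$, they meet at $p=2$, and (ii) follows by letting $p\downarrow2$ in (12). If $r\ge n-1$, they meet where $q-1/q=1/r$, which is at $p_*\in(2,3)$, and we use (12) at $p_*$. In that case $E_2(p)<E_1(2)$ exactly when $p<2+1/r$. ■

The closest earlier improvement of [14] in terms of $\epsilon$ is due to Gratton, Sim, and Toint [8]. They replaced $\mathcal O(\epsilon^{-2})$ by $o(\epsilon^{-2})$ for each fixed function, and asked whether such refinements can be quantified for specific methods. Corollary 3.1 gives a smaller power under additional assumptions on the problem. The papers [5, 7] address the dependence on $n$ rather than on $\epsilon$. The sharpness discussion in [14] relies on a univariate example from [3], whose iterates travel arbitrarily far and which is excluded by Assumption 2.2.

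The geometric tools have their own history. Bounding near-critical values through local polynomial approximation is due to Yomdin [16], and Tadić and Doucet [12] used his theorem to estimate the bias of stochastic gradient methods. The count of zeros along lines in Lemma 3.2 is in the spirit of [17]. Winding valleys appear in the oracle lower bounds of [2, 13]. Our results concern the direct-search class only: in low dimension, other algorithms can be faster [2, 13].

## 5 Final remarks

The bound in [14] places direct search on a level with steepest descent. On the present class the two can be separated. Consider $x_{k+1}=x_k-t_k\nabla f(x_k)$ with $0<t_k\le\bar t$, which covers constant steps and backtracking from a fixed trial step. On the function of Lemma 4.2 with $m=n$, part (c) keeps the iterates in $V$, and each iteration decreases $f$ by $\mathcal O(\epsilon^2)$. This method therefore needs $\gtrsim\Lambda_n(\epsilon)/\epsilon$ iterations, which corresponds to the exponent $E(2)$. For $r\ge n-1$, direct search with $p=p_*$ has a strictly smaller exponent.

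The gain can be realized with a computable stopping test. If $D_k=[Q_k\ {-Q_k}]$ with $Q_k$ orthogonal, an unsuccessful poll provides a central difference gradient $\hat g_k$ at no extra cost, with $\|\hat g_k-\nabla f(x_k)\|\lesssim\alpha_k^2$. The test $\max\{\|\hat g_k\|,\alpha_k^2\}\le\epsilon$ then guarantees $\|\nabla f(x_k)\|\lesssim\epsilon$. For $p\le3$, Corollary 3.1 applied to a small multiple of $\epsilon$ shows that the test is met within $\mathcal O(\epsilon^{-E(p)})$ iterations.

Mandatory expansion cannot be dropped from Corollary 3.1. Take a $C^\infty$ function that equals $\|x\|^2$ on $B(0,\alpha_0+1)$, equals $1$ outside a larger ball, and takes all values in $[-2,-1]$ on a segment where $\|\nabla f\|\ge1$. From $x_0=\epsilon e_1$, coordinate polls fail as long as $\alpha_k\ge t:=\min\{2\epsilon,(2\epsilon/c)^{1/q}\}$. If successes leave the step size unchanged, the search step can then move down the segment in decrements of $2c\,t^p$. This takes $\gtrsim\epsilon^{-E_0(p)}$ iterations. So in the full framework of [14], the exponent (1) is exact for all $n$ and $r$.

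Finally, for coordinate search with no search step and $r\ge n-1$, our results give the exact exponent for $1<p\le p_*$, and they show that $p=2$ is not optimal. For $p>p_*$, our matching lower bound uses the freedom to choose the directions or the search points. The exact exponent of coordinate search in that range is not determined here.
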